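\documentclass[journal,a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{A Short Proof of the Controllability Criteria for Multi-input Discrete-time Bilinear Systems in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tie showed that a two-dimensional homogeneous discrete-time bilinear system with drift, having at least two unconstrained real inputs and linearly independent coefficient matrices, is controllable exactly when these matrices share no real eigenvector. This paper gives a short, coordinate-free proof that rests on a single dimension count. The same count yields Tie's criteria for the corresponding systems without drift and for near-controllability. The proofs also show that every controllable system of either kind can be steered between any two nonzero states in at most three steps. Examples show that two steps are not always enough.
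\end{abstract}

\begin{IEEEkeywords}
discrete-time bilinear systems; multi-input systems; controllability; near-controllability; common eigenvector.
\end{IEEEkeywords}

\section{Introduction}

In a bilinear system the inputs multiply the state. Such systems serve as models in engineering, biology and economics, and they keep enough linear structure to be studied by matrix methods \cite{Elliott}.

Their controllability theory in continuous time is built on Lie algebras \cite{Elliott}. In discrete time, the known results mostly concern particular classes. Single-input systems with a rank-one input matrix were treated in \cite{GTZ,EM}, sufficient conditions in dimension two were given in \cite{TieLin}, and a class of inhomogeneous multi-input systems was characterized in \cite{Tie16}.

We consider the system with drift
\begin{equation}
x(k+1)=\Big(A+\sum_{i=1}^{m}u_i(k)B_i\Big)x(k) \label{drift}
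\end{equation}
and the system without drift
\begin{equation}
x(k+1)=\Big(\sum_{i=1}^{m}u_i(k)B_i\Big)x(k), \label{nodrift}
\end{equation}
where $x(k)\in\R^2$, $u_i(k)\in\R$, the matrices belong to $\R^{2\times2}$, and $m\geq2$. The standing assumption, as in \cite{Tie}, is that $A,B_1,\ldots,B_m$ are linearly independent in (\ref{drift}) and that $B_1,\ldots,B_m$ are linearly independent in (\ref{nodrift}).

Tie \cite{Tie} found necessary and sufficient conditions for controllability and near-controllability of both systems, extending earlier results for rank-one input matrices and for scalar drift. The main theorem of \cite{Tie} says that (\ref{drift}) is controllable precisely when its matrices have no common real eigenvector. The proof given there, which is the only one we know, uses five lemmas. Two describe the zeros of the quadratic form $\det[B_1x\;\,B_2x]$. A third, proved by a case analysis in an appendix, serves to move the state off these zeros. The fourth computes inputs for an exceptional normal form, and the fifth reduces three inputs to two.

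In this paper, one lemma with a three-sentence proof takes the place of all five. It is applied first to the span of all the matrices and then to the span of the input matrices. The resulting proof of the main theorem needs no quadratic form, no normal form and no distinction between values of $m$. The other criteria of \cite{Tie} follow from the same lemma. The criteria themselves are due to Tie; our contribution is the proof, together with the sharp bound of three steps.

Section II treats controllability and Section III near-controllability. Section IV contains examples, and Section V concludes the paper.

\section{Controllability}

We begin with the definition and some notation.

\head{Definition 1.} System (\ref{drift}) or (\ref{nodrift}) is \emph{controllable} if, for every pair of nonzero states $\xi,\eta$, some input sequence of finite positive length steers $\xi$ to $\eta$.

\medskip
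For a linear space $\cU$ of $2\times2$ matrices and $x\in\R^2$, let $\cU x$ denote the subspace $\{Mx: M\in\cU\}$ of $\R^2$. Put
\[
\cB=\spn\{B_1,\ldots,B_m\},\qquad \cV=\spn\{A,B_1,\ldots,B_m\},
\]
with the convention $A=0$ for system (\ref{nodrift}). The states reachable from $x$ in one step are called its \emph{successors}. They form the affine subspace $Ax+\cB x$, whose linear span is $\cV x$. We call $x$ \emph{free} if $\cB x=\R^2$. Thus every state is a successor of a free state.

All the proofs depend on the following lemma.

\head{Lemma 1.} Let $\cU$ be a linear subspace of $\R^{2\times2}$ with $\dim\cU\geq2$, and let $y,z$ be a basis of $\R^2$ such that $\cU y\neq\R^2$ and $\cU z\neq\R^2$. Then $\dim\cU=2$, both $\cU y$ and $\cU z$ are one-dimensional, and
\[
\cU(ay+bz)=\cU y+\cU z\qquad\text{for all nonzero } a,b\in\R.
\]

\head{Proof.} A matrix is determined by its values on a basis, so $M\mapsto(My,Mz)$ embeds $\cU$ in $\cU y\times\cU z$, and
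\[
2\leq\dim\cU\leq\dim\cU y+\dim\cU z\leq1+1.
\]
Equality holds throughout, so the embedding is onto. Hence $My\in\cU y$ and $Mz\in\cU z$ can be prescribed independently, and $aMy+bMz$ runs through all of $\cU y+\cU z$. \hfill$\square$

\medskip
We can now prove the main theorem, which is \cite[Theorem 1]{Tie} with a bound on the number of steps added.

\head{Theorem 1.} Controllability of system (\ref{drift}) is equivalent to the absence of a common real eigenvector of $A,B_1,\ldots,B_m$. When there is no such eigenvector, every state can be reached from every nonzero state in at most three steps.

\head{Proof.} For the sufficiency, fix $\xi\neq0$. Since $\xi$ is not a common eigenvector, it has a successor $\xi'\notin\spn\{\xi\}$. As $\dim\cV\geq3$, Lemma 1 shows that $\cV x=\R^2$ for $x=\xi$ or for $x=\xi'$. It remains to reach every state from this $x$ in one or two steps.

This is immediate if $x$ or one of its successors is free, so suppose that none of them is. Put $\ell=\cB x$. From $\spn\{Ax\}+\ell=\R^2\neq\ell$ we see that $\ell$ is one-dimensional and that the successors of $x$ form a line $L=Ax+\ell$ missing the origin.

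Any two distinct points $y,z\in L$ form a basis of $\R^2$, and their midpoint also lies on $L$. By Lemma 1, $\cB y$ and $\cB z$ are one-dimensional and
\[
\cB y+\cB z=\cB\Big(\frac{y+z}{2}\Big)\neq\R^2 .
\]
Hence $\cB y=\cB z$. Because $y,z$ is a basis, this subspace contains the range of every $B_i$. In particular it contains $\ell$, and so it equals $\ell$.

Thus $\cB y=\ell$ for all $y\in L$, and $\ell$ is invariant under every $B_i$. As there is no common eigenvector, $A\ell\not\subseteq\ell$. The states reachable from $x$ in two steps therefore form the set
\[
\bigcup_{y\in L}(Ay+\ell)=A^2x+A\ell+\ell=\R^2 .
\]

For the necessity, a common real eigenvector spans a line that no trajectory can leave. \hfill$\square$

\head{Remark 1.} Some ingredients of this proof are familiar. Steering through a free state is also the starting point of \cite{Tie}. The midpoint argument proves a form of the known fact that two linearly independent operators, whose values at each vector are linearly dependent, have the same one-dimensional range; see \cite{BS,dSP} and, in the plane, \cite[Lemmas 1 and 2]{Tie}. The equality $A\ell+\ell=\R^2$ is Kalman's rank condition \cite{Kalman}, and it does the work of \cite[Lemma 4]{Tie}. Relating a rank-one bilinear system to a linear one goes back to \cite{GTZ,EM}. None of these results is assumed above.

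\medskip
We turn to system (\ref{nodrift}), for which the next result gives \cite[Theorem 2]{Tie}. A $2\times2$ matrix is called \emph{anti-diagonal} if both its diagonal entries are zero.

\head{Theorem 2.} Controllability of system (\ref{nodrift}) is equivalent to the following two conditions taken together:
\begin{enumerate}
\item[(i)] $B_1,\ldots,B_m$ share no real eigenvector;
\item[(ii)] there is no basis of $\R^2$ in which all of $B_1,\ldots,B_m$ are anti-diagonal.
\end{enumerate}
Condition (ii) is automatic for $m\geq3$. Under (i) and (ii), every state can be reached from every nonzero state in at most three steps.

\head{Proof.} For the sufficiency, fix $\xi\neq0$. By (i), we can choose $y\in\cB\xi$ outside $\spn\{\xi\}$, and then $z\in\cB y$ outside $\spn\{y\}$. It is enough to show that one of $\xi,y,z$ is free. If $\xi$ and $y$ are not free, Lemma 1 gives $\cB\xi=\spn\{y\}$ and $\cB y=\spn\{z\}$. Write $z=a\xi+by$, where $a\neq0$. We also have $b\neq0$, since otherwise every $B_i$ would be anti-diagonal in the basis $\xi,y$. By Lemma 1 again,
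\[
\cB z=\cB\xi+\cB y=\spn\{y,z\}=\R^2 .
\]

For the necessity, if (i) fails then a line is invariant, and if (ii) fails then the union of two lines is invariant. Finally, the anti-diagonal matrices form a space of dimension two, so (ii) holds whenever $m\geq3$. \hfill$\square$

\section{Near-controllability}

An uncontrollable system may still connect almost all pairs of states. Near-controllability describes this situation; see \cite{Tie} for its history and \cite{ZT} for more recent work. Lemma 1 settles this question too, for both systems at once.

\head{Definition 2 (\cite{Tie}).} System (\ref{drift}) or (\ref{nodrift}) is \emph{nearly controllable} if there are Lebesgue null sets $\mathcal{E},\mathcal{F}\subset\R^2$ such that every $\xi\notin\mathcal{E}$ can be steered to every $\eta\notin\mathcal{F}$ in a finite positive number of steps.

\head{Theorem 3.} System (\ref{drift}), or system (\ref{nodrift}) with $A=0$, is nearly controllable if and only if no one-dimensional $A$-invariant subspace contains the ranges of all of $B_1,\ldots,B_m$.

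\head{Proof.} Suppose that $\ell$ is such a subspace. By induction, $x(k)\in A^kx(0)+\ell$ for all inputs. The states reachable from any given state then lie in countably many lines, so the system is not nearly controllable.

Suppose now that there is no such subspace. If the states that are not free lie in the union of two lines, take this union as $\mathcal{E}$ and let $\mathcal{F}=\varnothing$. Otherwise there are three pairwise linearly independent states $y$, $z$, $ay+bz$, none of them free. Lemma 1 shows that $\cB y$ and $\cB z$ are the same one-dimensional subspace $\ell$, and then that $\cB v=\ell$ for every $v\neq0$. By hypothesis $A\ell\not\subseteq\ell$, so $A\neq0$ and the system is (\ref{drift}). A common real eigenvector $v$ would give $\ell=\cB v=\spn\{v\}$ and hence $A\ell\subseteq\ell$. Thus there is none, and the system is controllable by Theorem 1. \hfill$\square$

\head{Remark 2.} Theorem 3 contains the criteria of \cite[Theorems 3--5]{Tie}. Let $e_1,e_2$ be the standard basis, and suppose first that all the matrices are upper triangular. If a one-dimensional subspace $\ell$ contains the range of every $B_i$, then $\cB$ is the whole two-dimensional space of matrices with range in $\ell$, which forces $\ell=\cB e_1=\spn\{e_1\}$. So the system is nearly controllable exactly when some $B_i$ has a nonzero $(2,2)$ entry. If instead $B_1,B_2$ are anti-diagonal, then $\cB$ contains a nonsingular matrix, and the system is nearly controllable.

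\section{Examples}

The first two examples show that the bound of three steps is attained in Theorems 1 and 2. The third illustrates Theorem 3.

\head{Example 1.} Take system (\ref{drift}) with
\[
A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
B_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
The eigenvectors of $B_1$ are multiples of $e_2$ and those of $B_2$ are multiples of $e_1$, so the system is controllable. Starting from $e_1$, we have $x(1)=te_2$ and $x(2)=t(se_1+e_2)$, where $t=u_1(0)$ and $s=u_2(1)$. Hence $2e_1$ cannot be reached in one or two steps. The successive inputs $(u_1,u_2)=(1,0),(0,1),(-1,2)$ reach it in three:
\begin{equation}
e_1\;\to\; e_2\;\to\; e_1+e_2\;\to\; 2e_1. \label{path}
\end{equation}

\head{Example 2.} Take system (\ref{nodrift}) with
\[
B_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&1\\0&1\end{bmatrix}.
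\]
Condition (i) of Theorem 2 holds because $e_2$ is not an eigenvector of $B_2$, and (ii) holds because $B_2$ has nonzero trace. Starting from $e_1$, we have $x(1)\in\spn\{e_2\}$ and $x(2)\in\spn\{e_1+e_2\}$. Again $2e_1$ requires three steps, and the inputs $(1,0),(0,1),(-2,2)$ produce the trajectory (\ref{path}).

\head{Remark 3.} Lemmas 3 and 6 in the arXiv version of \cite{Tie} assert that, under the controllability conditions for $m=2$, each nonzero state in a union of two lines through the origin can leave that union in a single step. In Examples 1 and 2, every successor of $e_1$ lies on a coordinate axis, so these two lemmas do not hold as stated. A further step may be needed. The criteria of \cite{Tie} remain correct, as the proofs above show.

\head{Example 3.} Take system (\ref{drift}) with
\[
A=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
B_1=\begin{bmatrix}1&0\\0&c\end{bmatrix},\qquad
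B_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad c\neq1 .
\]
Since $e_1$ is a common eigenvector, the system is not controllable. By Theorem 3, it is nearly controllable exactly when $c\neq0$. Indeed, for $c\neq0$ every state off the first coordinate axis is free, whereas for $c=0$ the second coordinate never changes.

\section{Conclusions}

For two-dimensional systems with at least two inputs and linearly independent coefficient matrices, Tie's criteria for controllability and near-controllability all follow from one dimension count. The controllable systems, with or without drift, need at most three steps, and this bound is sharp in both classes. The count relies on the state space being a plane and on $\dim\cB\geq2$, so single-input systems and higher dimensions call for further arguments.

\end{document}
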